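\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\MQ}{\mathsf{MQ}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\eps}{\varepsilon}

\title{Simpler Learning of Weak Deterministic B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Alluwaym, Li, Schewe and
Tang: a minimal weak deterministic B\"uchi automaton with $n$ states can be
learned in polynomial time with at most $n$ equivalence queries and
$\bigO(\max\{n^2|\Sigma|,\,n\log\ell\})$ membership queries, where $\Sigma$ is
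the alphabet and $\ell$ bounds the length of the counterexamples. The original
proof resolves two kinds of marking conflicts and amortises a nested search
over the whole run. We mark each strongly connected component with a single
query, so that no marking conflict arises, and we handle every counterexample
by the same chain of five equalities.
\end{abstract}

\section{Introduction}

This paper concerns learning in the model of Angluin~\cite{Angluin}. A learner
has to find an automaton for an unknown language $L$. It may ask a teacher
whether a word is in $L$ (a membership query) and whether a conjectured
automaton is correct (an equivalence query). A wrong conjecture is answered
with a counterexample.

Over finite words, a binary search turns each counterexample into a new
state~\cite{RS}. Over infinite words, one can hope for the same from
\emph{weak} deterministic B\"uchi automata (wDBAs), whose minimal forms are
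also given by a right congruence~\cite{Staiger}. The obstacle is acceptance. A
query reveals the status of a loop rather than that of a state, and two loops
in the same strongly connected component (SCC) of a conjecture may receive
different answers.

Maler and Pnueli~\cite{MP} gave the first polynomial learner for wDBAs.
Alluwaym, Li, Schewe and Tang~\cite[Theorem~4]{ALST} showed that $n$
equivalence queries and $\bigO(\max\{n^2|\Sigma|,\,n\log\ell\})$ membership
queries suffice for a target with $n$ states and counterexamples of length at
most $\ell$.

In this paper, we prove the same bounds, in the same model, with a simpler
learner. Our main observation is that an SCC should be marked by \emph{one}
word whose loop passes through \emph{all} of its states. The conjecture is then
weak by construction. Moreover, whichever state a counterexample loops on, the
marking word loops on that state too, and exactly one of the two words is in
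$L$. If $x$ and $y$ are the two loops, a new state can be read off from the
identity
\[
u(x^ky^k)^k\,x^\omega\in L\iff u(x^ky^k)^k\,y^\omega\in L
\qquad (k\ge n).
\]

\paragraph{Related work.}
The ingredients are known, and our contribution is the argument that combines
them. The observation table is Angluin's~\cite{Angluin}. The binary search is
due to Rivest and Schapire~\cite{RS}, and we apply it to the valid
counterexamples of~\cite{ALST}, as is done there. The idea of alternating
powers of two loops comes from the conflict resolution of~\cite{MP}, and words
of the above shape occur in its implementation in~\cite{ALST}. Identities of
this kind, with idempotent powers as exponents, describe topological classes in
the algebraic theory of $\omega$-languages~\cite{Wilke,Pin,PP}, so we claim no
novelty for the identity itself. Short words that loop through a whole SCC are
used as witnesses by Angluin and Fisman~\cite[Lemma~1]{AF}. Everything we need
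from these works is proved below.

The closest proof, and the only earlier one of these bounds that we know of, is
that of~\cite{ALST}. There, each state is marked by a loop of its own. This
leads to conflicts between two states, which a procedure with three cases
either resolves or reduces to conflicts between two loops of one state. The
latter are resolved by a nested search over two exponents. One exponent is kept
in a global variable, so that the cost can be amortised over successful and
failed searches. Counterexamples from the teacher need four further cases. Our
proof has no conflict detection, no reduction between conflicts, no case
distinction on counterexamples and no amortisation of the search: each
counterexample yields a new experiment after $\bigO(\log(n\ell))$ queries.

\section{Preliminaries}

Let $\Sigma$ be a finite non-empty alphabet and $\eps$ the empty word. A
\emph{decomposition} is a pair $(u,v)\in\Sigma^*\times\Sigma^+$. It denotes the
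infinite word $uv^\omega$, and its \emph{length} is $|u|+|v|$.

\paragraph{Transition system.}
A transition system (TS) $\T=(Q,q_0,\delta)$ has a finite state set $Q$, an
initial state $q_0$ and a total function $\delta:Q\times\Sigma\to Q$. We write
$\T(u)$ for the state reached from $q_0$ on $u$. An \emph{SCC} is a maximal set
of mutually reachable states. A decomposition $(u,v)$ is a \emph{lasso at $q$}
if $\T(u)=\T(uv)=q$. A state is \emph{recurrent} if there is a lasso at it, that
is, if it is reachable and lies on a cycle. Either all states of an SCC are
recurrent or none is.

If $\T$ has at most $k$ states and $(u,v)$ is a decomposition, then
\begin{equation}\label{eq:pump}
(uv^k,v^j)\text{ is a lasso for some }1\le j\le k.
\end{equation}
Indeed, $\T(uv^i)=\T(uv^{i+j})$ for some $0\le i<i+j\le k$ by the pigeonhole
principle, and we can append $v^{k-i}$ to both words.

\paragraph{Automata.}
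A deterministic B\"uchi automaton $(\T,F)$, with $F\subseteq Q$, accepts the
infinite words whose run visits $F$ infinitely often. It is \emph{weak} (a
wDBA) if $F$ is a union of SCCs. The run on a lasso $(u,v)$ at $q$ stays in the
SCC of $q$ after reading $u$. Hence, in a wDBA,
\begin{equation}\label{eq:weak}
\text{the word denoted by a lasso at $q$ is accepted}\iff q\in F.
\end{equation}

\paragraph{Queries.}
The target language $L$ is recognised by a wDBA. We fix such a wDBA $\D$ with
the least number $n$ of states, and write $\D(u)$ for the state it reaches on
$u$. The query $\MQ(u,v)$ returns $\top$ if $uv^\omega\in L$ and $\bot$
otherwise. For a wDBA $\B$, the query $\EQ(\B)$ returns ``yes'' if $\B$
recognises $L$. Otherwise it returns a \emph{counterexample}, a decomposition
of a word that $\B$ classifies wrongly. Let $\ell\ge2$ bound the lengths of the
counterexamples returned. The learner knows neither $n$ nor $\ell$.

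\section{Learning wDBAs using an identity}

We need two properties of $L$. The first concerns its right congruence: let
$u\sim_L u'$ if $\MQ(ux,y)=\MQ(u'x,y)$ for all decompositions $(x,y)$. Words
that reach the same state of a wDBA for $L$ are equivalent, so $\sim_L$ has at
most $n$ classes.

The second is the identity from the introduction. Let $k\ge n$. Applying
\eqref{eq:pump} and \eqref{eq:weak} to $\D$, we get for every decomposition
$(r,t)$ that
\[
rt^\omega\in L\iff \D(rt^k)\text{ is accepting}.
\]
Now let $u\in\Sigma^*$ and $x,y\in\Sigma^+$, and put $z=x^ky^k$ and $p=uz^k$.
Write $p=p'y^k$, so that $py^\omega=p'y^\omega$. Taking $(r,t)=(p,x)$ and
$(r,t)=(p',y)$ gives
\[
px^\omega\in L\iff\D(px^k)\text{ is accepting},
\qquad
py^\omega\in L\iff\D(p)\text{ is accepting}.
\]
By \eqref{eq:pump} for $(u,z)$, some $z^j$ with $j\ge1$ leads from $\D(p)$ back
to $\D(p)$. As $x^k$ is a prefix of $z$, this cycle passes through $\D(px^k)$.
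So the two states lie in one SCC, and either both or neither are accepting. We
have proved the following.

\begin{lemma}\label{lem:identity}
Let $u\in\Sigma^*$, $x,y\in\Sigma^+$, $k\ge n$ and $p=u(x^ky^k)^k$. Then
$\MQ(p,x)=\MQ(p,y)$.
\end{lemma}

\section{The wDBA learning algorithm}

We begin with an overview. The learner keeps a set $S\subseteq\Sigma^*$ of
states and a set $E$ of decompositions, called \emph{experiments}. It starts
with $S=\{\eps\}$ and $E=\emptyset$ and repeats the following round.
\begin{enumerate}
\item Close $S$ and build a TS $\T$ on it (Section~\ref{sec:ts}).
\item Mark each recurrent SCC of $\T$ with one membership query. This gives a
wDBA $\B$ (Section~\ref{sec:mark}).
\item Ask $\EQ(\B)$. If the answer is ``yes'', output $\B$ and stop.
\item Otherwise, turn the counterexample into a valid one
(Section~\ref{sec:cex}), extract an experiment from it (Section~\ref{sec:ts})
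and add the experiment to $E$.
\end{enumerate}
Each of the next three subsections describes one component and records in a
lemma what has been proved about it.

\subsection{The TS learner}\label{sec:ts}

The \emph{row} of a word $w$ is the vector $(\MQ(wx,y))_{(x,y)\in E}$. To
\emph{close} $S$, we repeat the following as long as possible: pick $s\in S$
and $a\in\Sigma$ such that no member of $S$ has the row of $sa$, and add $sa$
to $S$. The members of $S$ keep pairwise different rows, both under this step
and when $E$ grows. They are therefore pairwise inequivalent, and
$|S|\le n$ holds throughout.

Once $S$ is closed, we let $\T=(S,\eps,\delta)$, where $\delta(s,a)$ is the
unique member of $S$ with the row of $sa$. Since states are words, they can be
used in queries. The next notion describes a witness that a word is not
equivalent to the state it reaches.

\begin{definition}[\cite{ALST}]
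A decomposition $(r,t)$ is a \emph{valid counterexample} (valid CEX) for $\T$
if $\MQ(r,t)\ne\MQ(\T(r),t)$.
\end{definition}

\paragraph{Refinement of $\T$.}
Let $(r,t)$ be a valid CEX with $r=a_1\cdots a_m$. For $0\le i\le m$, put
\[
s_i=\T(a_1\cdots a_i),\qquad \beta_i=\MQ(s_i\,a_{i+1}\cdots a_m,\;t).
\]
Validity says that $\beta_0\ne\beta_m$. By repeatedly halving an interval whose
ends have different values, we find an $i$ with $\beta_{i-1}\ne\beta_i$. The
experiment $e=(a_{i+1}\cdots a_m,\,t)$ then separates $s_{i-1}a_i$ from $s_i$.
But $s_i=\delta(s_{i-1},a_i)$ was the only member of $S$ with the row of
$s_{i-1}a_i$. After $e$ is added to $E$, there is no such member.

\begin{lemma}\label{lem:refine}
From a valid CEX $(r,t)$, at most $\lceil\log_2|r|\rceil+2$ membership queries
yield an experiment, no longer than $(r,t)$, whose addition to $E$ makes the
next closing step enlarge $S$.
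\end{lemma}

\subsection{Acceptance marking}\label{sec:mark}

Let $C=\{q_1,\dots,q_h\}$ be an SCC of recurrent states of $\T$. Let $r$ be a
shortest word with $\T(r)=q_1$. Let $t$ be the concatenation of shortest
non-empty words leading from $q_1$ to $q_2$, from $q_2$ to $q_3$, and so on,
and finally from $q_h$ to $q_1$. Then $(r,t)$ is a lasso at $q_1$ with
$|r|\le n$ and $|t|\le n^2$. We call it the \emph{tour} of $C$.

We let $F$ be the union of those SCCs whose tour satisfies $\MQ(r,t)=\top$.
Thus $\B=(\T,F)$ is weak.

A tour can be rotated to any state $q$ of its SCC. Split $t=t't''$ with
$\T(rt')=q$, and put $g(q)=(rt',\,t''t')$. This decomposition still denotes
$rt^\omega$. It is a lasso at $q$ because $\T(rt't''t')=\T(rtt')=\T(rt')$.

\begin{lemma}\label{lem:mark}
With at most $n$ membership queries, we obtain a wDBA $\B=(\T,F)$ and, for each
recurrent state $q$, a lasso $g(q)$ at $q$ of length at most $3n^2$ such that
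$q\in F\iff\MQ(g(q))=\top$.
\end{lemma}

\subsection{Counterexample analysis}\label{sec:cex}

Suppose that $\EQ(\B)$ returns a counterexample. Using \eqref{eq:pump} with
$k=|S|$, we rewrite it as a lasso $(v,y)$ of length at most $2n\ell$ at some
state $q$. Let $(u,x)=g(q)$. By \eqref{eq:weak} and Lemma~\ref{lem:mark}, $\B$
accepts $vy^\omega$ if and only if $\MQ(u,x)=\top$. As $\B$ is wrong on
$vy^\omega$,
\begin{equation}\label{eq:differ}
\MQ(u,x)\ne\MQ(v,y).
\end{equation}

We try $p=u(x^ky^k)^k$ for $k=1,2,4,8,\dots$ until $\MQ(p,x)=\MQ(p,y)$. By
Lemma~\ref{lem:identity}, we stop with $k<2n$, after at most
$\lceil\log_2 n\rceil+1$ trials. Hence
$|p|=|u|+k^2(|x|+|y|)\in\bigO(n^4\ell)$.

Both $x$ and $y$ lead from $q$ to $q$, so $\T(u)=\T(p)=\T(v)=q$. If none of
$(u,x)$, $(p,x)$, $(p,y)$ and $(v,y)$ were a valid CEX, we would have
\[
\MQ(u,x)=\MQ(q,x)=\MQ(p,x)=\MQ(p,y)=\MQ(q,y)=\MQ(v,y),
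\]
contradicting \eqref{eq:differ}. So one of them is valid, and these six values
tell us which.

\begin{lemma}\label{lem:cex}
From any counterexample to $\B$, at most $2\lceil\log_2n\rceil+6$ membership
queries yield a valid CEX of length $\bigO(n^4\ell)$.
\end{lemma}

\begin{example}
Let $L$ consist of the words over $\{a,b\}$ without the factor $bb$, so $n=3$.
The first TS has the single state $\eps$. Its tour $(\eps,a)$ marks it as
accepting. Suppose that the teacher returns $(\eps,b)$, so that $u=\eps$, $x=a$
and $y=b$. For $k=1$, we have $\MQ(ab,a)\ne\MQ(ab,b)$. For $k=2$, we have
$p=(aabb)^2$ and both answers are $\bot$. As $\MQ(\eps,a)=\top$, the pair
$(p,a)$ is valid. It yields the experiment $(b,a)$ and the new state $b$.

The second TS moves to $\eps$ on $a$ and to $b$ on $b$. Marking its two states
by their self-loops would cause a conflict, whereas the tour $(\eps,ba)$ marks
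both as accepting. If the teacher returns $(\eps,b)$ again, then $q=b$ and
$g(q)=(b,ab)$. Now $k=1$ gives the valid CEX $(babb,ab)$, which yields the
state $bb$. The third conjecture is correct.
\end{example}

\subsection{Correctness and complexity}

By Lemmas~\ref{lem:cex} and~\ref{lem:refine}, $S$ grows after each failed
equivalence query. Since $1\le|S|\le n$, the learner receives ``yes'' within
$n$ rounds. Its output is a wDBA for $L$ with at most $n$ states, and hence a
minimal one. Membership queries are asked for three purposes.
\begin{enumerate}
\item Rows are needed for the at most $n(|\Sigma|+1)$ words in $S\cup S\Sigma$,
and $|E|<n$. We store the entries, so they cost $\bigO(n^2|\Sigma|)$ queries in
total.
\item Marking costs at most $n$ queries per round, by Lemma~\ref{lem:mark}.
\item Finding the new experiment costs $\bigO(\log n+\log\ell)$ queries per
round, by Lemmas~\ref{lem:cex} and~\ref{lem:refine}.
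\end{enumerate}
The sum is $\bigO(n^2|\Sigma|+n\log\ell)$. Each new member of $S$ extends an
earlier one by a letter, so all members are shorter than $n$, and all queries
have length $\bigO(n^4\ell)$. Apart from writing down queries, the learner only
compares rows, runs $\T$ on words of this length, and computes SCCs and
shortest paths in $\T$. This proves the theorem.

\begin{theorem}[{cf.\ \cite[Theorem~4]{ALST}}]\label{thm:main}
For every language $L$ recognised by a wDBA, the learner above outputs a
minimal wDBA for $L$. It asks at most $n$ equivalence queries, all about wDBAs,
and $\bigO(\max\{n^2|\Sigma|,\,n\log\ell\})$ membership queries. Its running
time is polynomial in $n$, $|\Sigma|$ and $\ell$.
\end{theorem}

The running time in~\cite{ALST} is stated as polynomial in $n$. That learner
also reads every counterexample and treats every letter, so the dependence on
$\ell$ and $|\Sigma|$ is implicit there.

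As in~\cite{ALST}, the output is the canonical automaton. Its $n$ states are
pairwise inequivalent words, so $\sim_L$ has exactly $n$ classes. The relation
$\T(u)=\T(u')$ refines $\sim_L$ and has at most $n$ classes, so it equals
$\sim_L$. Staiger's description of minimal wDBAs~\cite{Staiger} is thus a
consequence of the proof.

Also as in~\cite{ALST}, the rows can be replaced by a classification
tree~\cite{KV} with leaves $S$. Then $\delta(s,a)$ is the leaf to which the
tree sends $sa$, and refinement splits the leaf $s_i$ into $s_i$ and
$s_{i-1}a_i$ by the experiment $e$. The tree only asks for entries of the rows
counted above, and Sections~\ref{sec:mark} and~\ref{sec:cex} are unchanged.

\section{Conclusion}

We have obtained the query bounds of~\cite{ALST} by adding two steps to the
learner of Rivest and Schapire: one membership query per SCC, and one doubling
search per counterexample. Apart from the bound on the number of classes of
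$\sim_L$, the only property of the target that the learner relies on is
Lemma~\ref{lem:identity}.

We make no claim about practical performance. Tours can be longer than the
loops used in~\cite{ALST}, and a state that is found there by resolving a
conflict may cost an equivalence query here. Neither affects the bounds of
Theorem~\ref{thm:main}.

\end{document}
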